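# The Exact Communication Cost of Learning a Mixture of Global and Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanzely and Richtárik showed that personalization lowers the communication cost of federated learning, by bounding the number of rounds that local gradient methods need on a penalized objective. We determine the cost of this objective in bits, including the leading constant. Suppose $n$ devices hold $L$-smooth, $\mu$-strongly convex losses and the penalty is $\lambda$. In high dimension, mean squared error $\varepsilon$ takes $\frac{\Gamma}{2}\log_2\frac1\varepsilon+O(1)$ uploaded bits per coordinate, where

$$\Gamma=\frac{n+\sqrt{n^2+(n-1)(\kappa-1)^2/\kappa}}{2},\qquad \kappa=\frac{L(\lambda+\mu)}{\mu(\lambda+L)}.$$

We also find the exact trade-off between bandwidth and speed under client sampling. If one random device uploads $R$ bits per coordinate in each round, the optimal convergence factor is $1-(1-2^{-2R})/\Gamma$. One local method attains both bounds, and the lower bounds hold for arbitrary randomized protocols.

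## 1 Introduction

In federated learning (FL), devices keep their data and exchange messages in order to train models. Uploading these messages is usually the main expense.

### 1.1 Mixtures of global and local models

Hanzely and Richtárik [9] proposed to give each device its own model and solve

$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad \bar x=\frac1n\sum_{i=1}^n x_i. \tag{1}$$

We write $x_i(\lambda)$ for the solution. The case $\lambda=\infty$ is classical FL.

Their method L2GD reaches a neighborhood of the solution in $\frac{2\lambda}{\lambda+L}\frac L\mu\log\frac1\varepsilon$ rounds. Variance reduction removes the neighborhood. With full local gradients, the devices then upload on the order of $n\kappa\log\frac1\varepsilon$ real vectors.

### 1.2 Some gaps in the current theory

Acceleration lowers the number of rounds to order $\sqrt\kappa\log\frac1\varepsilon$, which is optimal under a linear span assumption [10]. For classical FL, client sampling [8] and compression [11] lower the total upload to order $(n+\sqrt{n\kappa})\log\frac1\varepsilon$ vectors. The matching bound in [11] assumes both a span condition and unbiased compressors.

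The bounds for unrestricted protocols in [1, 6, 16] have order $nd\log\frac1\varepsilon$ and do not grow with $\kappa$. The dependence on $\kappa$ is left open in [1], and [2] asks for assumption-free bounds for several rounds. An exact trade-off between bandwidth and convergence factor is known for a single worker, within a class of quantized gradient methods [12]. This leaves the following question.

> *By exactly what factor can one uploaded bit, or one message of a given size, reduce the error in (1), and how does this factor depend on $\lambda$?*

## 2 Contributions

⋄ **The exact cost in bits.** With $q$ bits per coordinate in total, the optimal error is $2^{-2q/\Gamma}$, up to factors that do not depend on $q$ (Theorem 3.2(a)). This holds for every $n\ge2$, $L>\mu$ and $\lambda\in(0,\infty]$.

⋄ **The exact rate at every bandwidth.** With one sampled device per round and $R$ bits per coordinate, the optimal factor is $1-(1-2^{-2R})/\Gamma$ (Theorem 3.2(b)). So one bit per coordinate retains three quarters of the unquantized progress per round, and two bits retain fifteen sixteenths, for all $n$ and $\kappa$.

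⋄ **An optimal local method.** Both bounds are attained by Leave-One-Out Prox (LOOP). It is a randomized splitting method in the family of Point-SAGA [4] and its shifted variant [17]. The constant of the latter is already close to $\Gamma$ for large $n$. We obtain the exact constant for every $n$ and show that it is preserved under quantization.

⋄ **Lower bounds for all protocols.** Local computation, encoding and interaction are unrestricted. We show that the posterior means of any protocol obey a simple linear flow. The idea of following posterior means and inserting messages to control their covariance comes from Girish, Sinha, Tal and Wu [7]. The use of entropy power follows data-rate theorems in control [14].

⋄ **The exact benefit of personalization.** The constant $\Gamma$ is strictly increasing in $\lambda$. It runs from $n$, the cost of averaging $n$ vectors, to its value for classical FL.

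## 3 The Communication Problem

A *protocol* may use shared and private random coins. The shared coins and the transcript determine whether to stop and which device uploads the next bit. That bit may be any measurable function of the device's loss, its coins and the transcript. The master relays the transcript to everyone free of charge.

At the end, device $i$ computes $\hat x_i$ from what it knows. The *error* is

$$\frac1n\sum_{i=1}^n\mathbb E\|\hat x_i-x_i(\lambda)\|^2 .$$

### 3.1 Technical preliminaries

We use the assumption of [9], together with a normalization of scale.

**Assumption 3.1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and its minimizer lies in the unit ball.

As in [5], we pass to the Moreau envelopes $\phi_i(z)=\min_x\{f_i(x)+\frac\lambda2\|x-z\|^2\}$. For $\lambda=\infty$, put $\phi_i=f_i$ and $1/\lambda=0$. Since $\phi_i^*=f_i^*+\frac1{2\lambda}\|\cdot\|^2$, each $\phi_i$ is $\ell$-smooth and $\nu$-strongly convex, where

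$$\ell=\frac{L}{1+L/\lambda},\qquad \nu=\frac{\mu}{1+\mu/\lambda},\qquad \kappa=\frac\ell\nu .$$

The mean $\bar x$ minimizes $\sum_i\|x_i-z\|^2$ over $z$. Hence the minimizer $z^\star$ of $\sum_i\phi_i$ satisfies

$$x_i(\lambda)=\operatorname{prox}_{f_i/\lambda}(z^\star),\qquad z^\star=x_i(\lambda)+\tfrac1\lambda\nabla f_i(x_i(\lambda)). \tag{2}$$

### 3.2 Characterization of the optimal error

We define two minimax errors over losses that satisfy Assumption 3.1.

- $E_d(q)$ is the infimum of the worst-case error over protocols that upload at most $qd$ bits in expectation on every instance.
- $E_d(R,T)$ is the same infimum over protocols with $T$ rounds. In each round one device is drawn uniformly and independently, and it uploads at most $Rd$ bits.

**Theorem 3.2.** Fix $n\ge2$, $L>\mu>0$ and $\lambda\in(0,\infty]$, and let

$$\Gamma=\tfrac12\Big(n+\sqrt{n^2+(n-1)(\kappa-1)^2/\kappa}\Big).$$

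There are constants $c_1,c_2>0$, depending only on $n,L,\mu,\lambda$, with the following properties.

(a) For every $q>0$,
$$c_1\,2^{-2q/\Gamma}\le\liminf_{d\to\infty}E_d(q)\le\limsup_{d\to\infty}E_d(q)\le c_2\,2^{-2q/\Gamma}.$$

(b) For every $R>0$ and $T\ge1$, with $p=1-2^{-2R}$,
$$c_1\Big(1-\frac p\Gamma\Big)^T\le\liminf_{d\to\infty}E_d(R,T)\le\limsup_{d\to\infty}E_d(R,T)\le c_2\Big(1-\frac p\Gamma\Big)^T.$$

Solving (a) for $q$ gives the cost $\frac\Gamma2\log_2\frac1\varepsilon+O(1)$ stated in the abstract.

The method and the hard instance use the same parameters:

$$k=n-1,\quad \beta=\frac{\Gamma-1}{k}\cdot\frac{2\ell\nu}{\ell+\nu},\quad a=\frac{\beta-\nu}{k\beta+\nu},\quad b=\frac{\ell-\beta}{k\beta+\ell},\quad r=kab .$$

**Lemma 3.3.** We have $a,b\in(0,1)$, $\ r=1-n/\Gamma$, and $(b-a)(1+r)=2(n-2)ab$.

## 4 LOOP: Leave-One-Out Prox

The master keeps one vector $m_i$ per device, and the sum of these vectors estimates $z^\star$. Below, $Q$ is a random quantizer.

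> **Algorithm 1 (LOOP).** Start from $m_1=\dots=m_n=0$. In each round:
>
> 1. The master draws $i$ uniformly and sends it $h_i=\sum_{j\ne i}m_j$.
> 2. Device $i$ computes $z_i=\arg\min_z\{\phi_i(z)+\frac{k\beta}2\|z-\frac nkh_i\|^2\}$ and $y_i=z_i-h_i$.
> 3. Device $i$ uploads $Q(y_i-m_i)$. The device and the master add this vector to $m_i$.
>
> At the end, each device $i$ outputs $\hat x_i=\operatorname{prox}_{f_i/\lambda}(\sum_jm_j)$.

### 4.1 The local step

Device $i$ models each other device $j$ by the quadratic $\frac\beta2\|z-nm_j\|^2$, and minimizes its own envelope plus these models. This takes one proximal step on $f_i$. The fixed point is

$$m_i^\star=\tfrac1n\big(z^\star-\tfrac1\beta\nabla\phi_i(z^\star)\big),\qquad \sum_im_i^\star=z^\star .$$

### 4.2 Understanding communication of LOOP

We quantize with a classical random spherical code.

**Lemma 4.1.** Fix $R,B>0$. For large $d$ there is a quantizer that uses at most $Rd$ bits and satisfies, whenever $\|v\|\le B$,

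$$\mathbb EQ(v)=p_dv,\qquad \mathbb E\|Q(v)\|^2\le p_d\|v\|^2+d^{-2},$$

where $p_d\to1-2^{-2R}$ as $d\to\infty$.

Up to the term $d^{-2}$, these are the moments of a channel that delivers $v$ with probability $p_d$ and zero otherwise.

### 4.3 Convergence theory

Let $\omega=\frac{(n-2)ab}{1+ab}$, and define

$$\Upsilon(m)=\sum_i\|m_i-m_i^\star\|^2+\omega\Big\|\sum_i(m_i-m_i^\star)\Big\|^2 .$$

**Theorem 4.2.** Suppose $\mathbb EQ(v)=pv$ and $\mathbb E\|Q(v)\|^2\le p\|v\|^2+\varsigma$, with $0<p\le1$. Then, in every dimension, one round of LOOP satisfies

$$\mathbb E[\Upsilon(m^+)\mid m]\le(1-p/\Gamma)\,\Upsilon(m)+(1+\omega)\varsigma .$$

Without quantization, LOOP therefore reduces $\mathbb E\Upsilon$ by a factor $\varepsilon$ after $\lceil\Gamma\ln\frac1\varepsilon\rceil$ uploaded vectors. Here $\Gamma\le n+\frac12\sqrt{n\kappa}$.

**Corollary 4.3.** The upper bounds of Theorem 3.2 hold.

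## 5 Lower Bounds for Arbitrary Protocols

### 5.1 The hard instance

Let $P_1,\dots,P_n$ be independent, uniformly random orthogonal projectors of rank $\lfloor\frac{a}{a+b}d\rfloor$. Let $e_1$ be the first coordinate vector, and set

$$B_i=\nu I+(\ell-\nu)P_i,\qquad x_i^0=\nu B_i^{-1}e_1,$$
$$f_i(x)=\tfrac12(x-x_i^0)^\top\big(\mu I+(L-\mu)P_i\big)(x-x_i^0). \tag{3}$$

Assumption 3.1 holds, and $\nabla\phi_i(z)=B_iz-\nu e_1$.

We encode the input of device $i$ by $X_i=aI-(a+b)P_i$. Then $\|X_i\|\le1$, $\ \mathbb EX_i=O(1/d)\,I$, and

$$X_i^2=abI+(a-b)X_i,\qquad (I+X_i)^{-1}=\frac{k\beta I+B_i}{n\beta}=\frac{(1+a-b)I-X_i}{(1+a)(1-b)}. \tag{4}$$

In particular, $z^\star=\frac\nu\beta H^{-1}e_1$, where $H=\sum_i(I+X_i)^{-1}-kI$.

### 5.2 Lower bound theory

**Theorem 5.1.** The lower bounds of Theorem 3.2 hold for the error averaged over the instance (3). Part (b) holds even if the sequence of sampled devices is known in advance.

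The proof assigns to each device a *hidden variance*, which bounds the error from below. When a device reveals an amount $s$ of its hidden variance, that of every other device grows by $ab\,s$. The total therefore falls by only $(1-r)s=ns/\Gamma$. It remains to bound how much variance a given number of bits can reveal. We use a determinant inequality for part (a) and entropy power for part (b).

## 6 Possible Extensions

Theorem 3.2 concerns the limit $d\to\infty$, and we have not quantified how large $d$ must be. Only uploads are charged. The code in Lemma 4.1 takes exponential time to search, although Theorem 4.2 also applies to efficient quantizers with a smaller $p$. The exact factor remains open when several devices upload simultaneously at finite bandwidth.

# Appendix

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.3

For the moment, treat $\beta>0$ as a variable. Expanding the definitions gives

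$$\frac{n}{1-kab}=\frac{(k\beta+\nu)(k\beta+\ell)}{k\beta^2+\nu\ell}.$$

The right side is the Rayleigh quotient, at the vector $(\sqrt k\beta,\sqrt{\nu\ell})$, of

$$\begin{pmatrix}k&s\\ s&1\end{pmatrix},\qquad s=\frac{\sqrt k(\kappa+1)}{2\sqrt\kappa}.$$

The top eigenvalue is $\Gamma$, and our choice of $\beta$ gives its eigenvector. Hence $r=1-n/\Gamma$, which is positive because $\kappa>1$. So $\nu<\beta<\ell$, and $a,b\in(0,1)$.

Our $\beta$ also maximizes $ab$. For $t=\frac{\beta-B}{k\beta+B}$ with $B$ fixed, we have $n\beta\,\partial_\beta t=(1+t)(1-kt)$. Applying this at $t=a$ and $t=-b$ gives

$$0=n\beta\,\partial_\beta\ln(ab)=\frac{b-a}{ab}+k(b-a)-2(n-2).\qquad\square$$

### A.2 Proof of Lemma 4.1

Use the shared coins to draw $2^{\lfloor Rd-\sqrt d\rfloor}$ independent uniform unit vectors. Let $u$ be the one with the largest inner product with $v$. By symmetry, $\mathbb Eu=\gamma v/\|v\|$, where $\gamma$ does not depend on $v$.

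For $0<t<1$, the cap $\{u:u_1\ge t\}$ has measure $(1-t^2)^{d/2+o(d)}$. Hence $\gamma^2\to1-2^{-2R}$.

Round $\|v\|$ without bias to an adjacent multiple $\hat s$ of $1/d$. This takes $O(\log d)$ bits. Set $Q(v)=\gamma\hat su$ and $p_d=\gamma^2$. $\square$

### A.3 Proof of Theorem 4.2

The optimality condition in step 2 is $\nabla\phi_i(z_i)=\beta h_i-k\beta y_i$. At $m=m^\star$ it is solved by $z_i=z^\star$ and $y_i=m_i^\star$. In the rest of this proof, $m_i,h_i,y_i,z_i$ denote differences from their values at $m^\star$.

The gradient difference $g=\beta h_i-k\beta y_i$ satisfies the standard inequality $\langle g-\nu z_i,\ell z_i-g\rangle\ge0$. Since $z_i=h_i+y_i$, this says $\langle ah_i-y_i,\,bh_i+y_i\rangle\ge0$, that is,

$$\|y_i\|^2+(b-a)\langle y_i,h_i\rangle\le ab\|h_i\|^2 .$$

Lemma 3.3 and the definition of $\omega$ give

$$2\omega=(1+\omega)(b-a),\qquad \omega+(1+\omega)ab=r,\qquad (n-2)r=(k+r)\omega .$$

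Let $m^{(i)}$ be $m$ with $m_i$ replaced by $y_i$. By the first two identities,

$$\Upsilon(m^{(i)})=\sum_{j\ne i}\|m_j\|^2+\|y_i\|^2+\omega\|h_i+y_i\|^2\le\sum_{j\ne i}\|m_j\|^2+r\|h_i\|^2 .$$

We have $\sum_i\|h_i\|^2=(n-2)\|\sum_im_i\|^2+\sum_i\|m_i\|^2$. The third identity then yields

$$\frac1n\sum_i\Upsilon(m^{(i)})\le\frac{k+r}{n}\Upsilon(m)=\Big(1-\frac1\Gamma\Big)\Upsilon(m).$$

As a function of $m_i$, $\Upsilon$ is $(1+\omega)\|m_i\|^2$ plus an affine function. Therefore

$$\mathbb E[\Upsilon(m^+)\mid m,i]\le(1-p)\Upsilon(m)+p\Upsilon(m^{(i)})+(1+\omega)\varsigma .$$

Averaging over $i$ finishes the proof. $\square$

### A.4 Proof of Corollary 4.3

The functions $\phi_i$ and $f_i$ have the same minimizer. Thus

$$\tfrac\nu2\|z^\star\|^2\le\tfrac1n\sum_i\big(\phi_i(0)-\min\phi_i\big)\le\tfrac\ell2,\qquad \|\nabla\phi_i(z^\star)\|\le\ell(1+\sqrt\kappa).$$

So $\Upsilon(0)$ is bounded in terms of $n$ and $\kappa$. The prox is nonexpansive, so the error is at most $n\,\mathbb E\Upsilon$.

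For fixed $T$, all iterates are bounded independently of $d$. Lemma 4.1 and Theorem 4.2 now give (b).

For (a), take $R=q/T$. Let $d\to\infty$ and then $T\to\infty$. The factor $(1-p/\Gamma)^T$ tends to $2^{-2q/\Gamma}$. $\square$

## B Proof of Theorem 5.1

Fix one protocol for each $d$, with at most $qd$ expected bits. In part (b), take $q=RT$ and condition on the sequence of devices. Asymptotic notation refers to $d\to\infty$ with all other parameters fixed.

### B.1 Standard facts

**(F1) Concentration** [13, Ch. 5]. If $O$ is Haar distributed on $SO(d)$ and $F$ is $1$-Lipschitz in Frobenius norm, then $\mathbb Ee^{s(F(O)-\mathbb EF(O))}\le e^{cs^2/d}$ for all real $s$, with $c$ absolute. Since $X_i$ is a Haar conjugate of a fixed matrix of norm at most one, the same holds for functions of $X_i$, with a larger $c$.

For a random vector $Y\in\mathbb R^d$ with differential entropy $\mathsf H(Y)$, let $\mathsf N(Y)=\frac d{2\pi e}e^{2\mathsf H(Y)/d}$. Below, $Z$ and $Z'$ are $N(0,I/d)$ vectors independent of everything else.

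**(F2) Entropy power** [3, Ch. 17]. We have $\mathsf N(Y)\le\mathbb E\|Y-\mathbb EY\|^2$ and $\mathsf N(Y+\sqrt sZ)\ge\mathsf N(Y)+s$.

**(F3) Continuity of entropy** [15, Props. 1–2]. If $\eta>0$ and $\mathbb E\|Y\|^2,\mathbb E\|Y'\|^2\le B$, then

$$|\mathsf H(Y+\sqrt\eta Z)-\mathsf H(Y'+\sqrt\eta Z)|\le c(B,\eta)\,d\,W_2(Y,Y'),$$

where $W_2$ is the Wasserstein distance between the laws.

### B.2 Flattening the posterior

Reveal all coins at time zero. Given the coins and a transcript, the consistent inputs form a product set. The $X_i$ therefore remain independent. Each follows its prior conditioned on a set, whose prior probability we call $\pi_i$. A message changes only the posterior of its sender.

The product $\prod_i\pi_i$ is the probability of the transcript given the coins. Hence $\mathbb E\sum_i\log_2(1/\pi_i)$ is at most the expected length of the transcript.

Let $S_i$ be the posterior mean of $X_i$. Apply (F1) to linear functions and use Jensen's inequality on the conditioning set. This gives

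$$\|S_i-\mathbb EX_i\|_F^2\le O(1/d)\ln(1/\pi_i). \tag{5}$$

Put $\delta=d^{-1/4}$. Call a posterior *flat* if $\operatorname{Var}(x^\top X_ix')\le\delta$ for all unit vectors $x,x'$. By (F1), the prior is flat for large $d$.

We insert extra bits after each original message. In part (a), a message is a single bit. As long as the sender's posterior is not flat, it takes a publicly determined violating pair $x,x'$ and announces the sign of $x^\top(X_i-S_i)x'$.

This variable is centered, is bounded by $2$, and has variance above $\delta$. Its mean absolute value is thus above $\delta/2$. So each extra bit raises $\|S_i-\mathbb EX_i\|_F^2$ by at least $\delta^2/4$ in conditional expectation.

Let $J$ count the extra bits, with the protocol halted if $J$ reaches an arbitrary cap. By (5),

$$\tfrac{\delta^2}4\,\mathbb EJ\le O(1/d)(qd+\mathbb EJ).$$

Hence $\mathbb EJ=O(\sqrt d)$ uniformly in the cap, and the cap can be removed.

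A *turn* is an original message together with its extra bits. All posteriors are flat between turns. Let $\Delta_t$ be the change in the sender's posterior mean during turn $t$. The $\Delta_t$ are martingale differences, and

$$\mathbb E\sum_i\ln\frac1{\pi_i}\le(q+o(1))\,d\ln2,\qquad \mathbb E\sum_t\|\Delta_t\|_F^2=O(1). \tag{6}$$

### B.3 The hidden variances

Start from $m_i=0$ and $w_i=0$, and put

$$h_i=e_1+\sum_{j\ne i}m_j,\qquad w_{-i}=\sum_{j\ne i}w_j,\qquad w=\sum_jw_j .$$

If turn $t$ belongs to device $i$, add $y_t=\Delta_th_i$ to $m_i$ and add $\|y_t\|^2$ to $w_i$. The $m_i$ are martingales.

By (4), the posterior expectation of $(X_i-S_i)^2$ is

$$\Sigma_i=abI+(a-b)S_i-S_i^2,\qquad 0\preceq\Sigma_i\preceq I .$$

The *hidden variance* of device $i$ is $U_i=h_i^\top\Sigma_ih_i$. We compare it with

$$u_i=ab(1+w_{-i})-w_i,\qquad u=\sum_iu_i=nab-(1-r)w. \tag{7}$$

We also need a piecewise constant version of $h_i$. Fix $\rho\in(0,1)$. Start from $\hat h_i=e_1$, and *refresh* it to $h_i$ whenever $w_{-i}$ has grown by at least $\rho^2$ since the last refresh. Let the columns of $V_i$ be an orthonormal basis of the span of all values of $\hat h_i$ so far.

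Halt the protocol early as soon as

$$w>\frac{nab}{1-r}+1,\quad\text{or}\quad\sum_i\|m_i\|^2>\frac{nab}{1-r}+2,\quad\text{or}\quad\sum_i\|S_i\|_F^2>d^{1/8}.$$

Since $\|\Delta_t\|\le2$, all $m_i,h_i,w_i$ are then bounded by constants that depend only on $n,a,b$. There are $O(\rho^{-2})$ refreshes.

Let $M$ be the matrix whose columns are $e_1$, the $m_j$, and each $m_j$ stopped at the $l$-th refresh of device $i$, for all $i$ and all possible $l$. Let $Y=[M,S_1,\dots,S_n]$, and define

$$\zeta_t=\|Y_{t-1}^\top\Delta_tM_{t-1}\|_F .$$

**Lemma B.1.** We have $\mathbb E\sum_t\zeta_t^2=o(1)$.

*Proof.* The martingale $Y$ has bounded operator norm, and by (6) its expected quadratic variation is $O(1)$. Fix $\theta\in(0,1)$. Start a new epoch whenever $Y$ has moved by at least $\theta$ in Frobenius norm since the current epoch began. The expected number of epochs is $O(\theta^{-2})$.

In an epoch that starts at time $\tau$,

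$$\zeta_t\le\|Y_\tau^\top\Delta_tM_\tau\|_F+O(\theta)\|\Delta_t\|_F .$$

Apply flatness at time $\tau$ to each pair of columns. The squares of the first terms then have conditional expected sum at most $n\delta\|Y_\tau\|_F^2\|M_\tau\|_F^2=O(d^{-1/8})$.

So $\mathbb E\sum_t\zeta_t^2=O(d^{-1/8}\theta^{-2}+\theta^2)$, and $\theta$ is arbitrary. $\square$

**Lemma B.2.** There is an event $\mathcal G$ of probability $1-o(1)$ on which no early halt occurs and, uniformly over devices and turns:

1. $m_i=S_ih_i+o(1)$;
2. $\|h_i\|^2=1+w_{-i}+o(1)$ and $U_i=u_i+o(1)$;
3. $\|h_i-\hat h_i\|\le\rho+o(1)$ and $V_i^\top S_iV_i=o(1)$.

*Proof.* By Lemma B.1 and Doob's inequality, a martingale with increments $O(\zeta_t)$ stays within $o(1)$ of its starting value with probability $1-o(1)$. We apply this to a bounded number of martingales.

The vector $m_i-S_ih_i$ starts at $o(1)$. It is unchanged in turns of device $i$, and it changes by $-S_iy_t$ in other turns. This proves part 1.

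For columns $x,x'$ of $M$, the inner product $\langle x,x'\rangle$ minus the accumulated inner products of their increments is another such martingale. Hence, up to $o(1)$, the vectors $e_1,m_1,\dots,m_n$ are orthogonal and $\|m_j\|^2=w_j$. Substituting this and part 1 into the definition of $U_i$ proves part 2.

The same martingales give $\|h_i-\hat h_i\|^2\le\rho^2+o(1)$. They also show that $e_1$ and the successive jumps of $\hat h_i$ are orthogonal up to $o(1)$, with norms at least $\rho-o(1)$.

Next, let $x,x'$ be copies of $h_i$ stopped at two of its refreshes, or at time zero. The quantity $x^\top S_ix'$ starts at $o(1)$. Its increment is a martingale difference of size $O(\zeta_t)$, plus possibly $y_t^\top S_iy_t$. By Cauchy–Schwarz, the latter terms sum to $O(\sqrt w)\,(\sum_t\zeta_t^2)^{1/2}$, which is $o(1)$ in probability. So $x^\top S_ix'=o(1)$. Together with the previous paragraph, this proves part 3.

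Finally, $U_i\ge0$ and (7) give $w\le\frac{nab}{1-r}+o(1)$. This excludes the first two halting rules. The third is triggered with probability $O(d^{-1/8})$, by (6) and Doob's inequality. $\square$

### B.4 From hidden variance to error

**Lemma B.3.** The error is at least $c\,\mathbb E[1_{\mathcal G}\,u^{\rm end}]-o(1)$, where $u^{\rm end}$ is the final value of $u$ and $c>0$ depends only on $n,L,\mu,\lambda$.

*Proof.* In this proof, all $O(\cdot)$ constants depend only on $n,L,\mu,\lambda$.

Put $\hat z_i=\hat x_i+\frac1\lambda\nabla f_i(\hat x_i)$. By (2), $\mathbb E\|\hat z_i-z^\star\|^2=O(\text{error})$. The vectors $\hat z_1$ and $\hat z_2$ are independent under the final posterior. So the expected posterior variance of $\hat z_1$ is at most $\mathbb E\|\hat z_1-\hat z_2\|^2=O(\text{error})$.

Let $\bar z$ and $s^2$ be the posterior mean and total posterior variance of $H^{-1}e_1=\frac\beta\nu z^\star$. It follows that $\mathbb Es^2=O(\text{error})$.

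Now fix a transcript in $\mathcal G$. The posterior mean square of $H\bar z-e_1$ is $O(s^2)$. By (4), $H$ is affine in the independent matrices $X_i$. Let $\bar H$ be its posterior mean. Splitting into bias and variance gives

$$\|\bar H\bar z-e_1\|=O(s),\qquad\|\Sigma_i^{1/2}\bar z\|=O(s).$$

Let $\tilde H=\sum_i(I+S_i)^{-1}-kI$. Since $-bI\preceq S_i\preceq aI$, we have $\tilde H\succeq\frac\nu\beta I$. By (4),

$$\bar H-\tilde H=\sum_i\frac{(I+S_i)^{-1}\Sigma_i}{(1+a)(1-b)} .$$

Therefore $\|\tilde H\bar z-e_1\|=O(s)$.

Put $z=e_1+\sum_im_i$. By Lemma B.2, $z=(I+S_i)h_i+o(1)$ for each $i$. So $\tilde Hz=\sum_ih_i-kz+o(1)=e_1+o(1)$, and hence $\|z-\bar z\|=O(s)+o(1)$. Since $\Sigma_i$ commutes with $S_i$,

$$U_i^{1/2}\le\frac{\|\Sigma_i^{1/2}z\|}{1-b}+o(1)=O(s)+o(1).$$

Thus $u^{\rm end}\le O(s^2)+o(1)$ on $\mathcal G$. $\square$

### B.5 Proof of part (a)

Fix $\eta>0$ such that $r'=k(ab+\eta)<1$, and take $\rho$ much smaller than $\eta$. Define

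$$v_i=(ab+\eta)(1+w_{-i})-w_i,\qquad v=\sum_iv_i,\qquad \Lambda_i=-\ln\det\frac{V_i^\top(\Sigma_i+\eta I)V_i}{ab+\eta}.$$

On $\mathcal G$ we have $v_i\ge\eta-o(1)$. There we define

$$C=\sum_t\ln\frac{v_{i_t}}{v_{i_t}^+},$$

where $i_t$ is the sender in turn $t$ and $+$ marks the value after the turn. We compare the number of bits with $\sum_i\Lambda_i$, then $\sum_i\Lambda_i$ with $C$, and then $C$ with the final value of $v$.

**Step 1.** *On $\mathcal G$, at the end, $\frac2d\ln(1/\pi_i)\ge\Lambda_i-o(1)$.*

Fix the transcript and drop the index $i$. Let $V$ have $s$ columns, and let $d'=d-s$. Write $E=(I-VV^\top)XV$ in polar form $E=O(E^\top E)^{1/2}$. Under the prior, $O$ is a uniformly random orthonormal $s$-frame in the orthogonal complement of $V$.

Let $G_0$ be an independent $d'\times s$ matrix with $N(0,ab/d')$ entries, and set $G=O(G_0^\top G_0)^{1/2}$. In coordinates of that complement, $G$ has the law of $G_0$ under the prior.

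Under the posterior, $V^\top XV=o(1)$ in mean square, by flatness and Lemma B.2. By (4), $E^\top E=abI+o(1)$ in mean square. Hence $\mathbb E\|G-XV\|_F^2=o(1)$.

Add independent $N(0,\eta/d')$ noise to the $d's$ coordinates of $G$, and call the result $G'$. Its expected squared norm is the same under the prior and the posterior. Under the posterior, the covariance matrices of its rows sum to $V^\top\Sigma V+\eta I+o(1)$.

Now use subadditivity of entropy, the Gaussian maximum entropy bound and concavity of $\ln\det$. They show that the relative entropy of the posterior law of $G'$ with respect to its Gaussian prior law is at least $\frac{d'}2(\Lambda-o(1))$. By data processing, it is at most $\ln(1/\pi)$.

**Step 2.** *At the end, $\mathbb E\sum_i\Lambda_i\ge\mathbb E[1_{\mathcal G}C]-O(\rho)-o(1)$, with a constant independent of $\rho$.*

Put $\hat U_i=\hat h_i^\top(\Sigma_i+\eta I)\hat h_i$. During a turn of device $i$, both $V_i$ and $\hat h_i$ stay fixed. Choose the first basis vector parallel to $\hat h_i$. Then $\det V_i^\top(\Sigma_i+\eta I)V_i$ equals $\hat U_i/\|\hat h_i\|^2$ times the determinant of a Schur complement.

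The log-determinant of a Schur complement is concave and increasing in the matrix. Given the past, $\mathbb E\Sigma_i^+=\Sigma_i-\mathbb E\Delta_t^2\preceq\Sigma_i$. So, given the past,

$$\mathbb E[\Lambda_i^+-\Lambda_i]\ge\mathbb E\ln(\hat U_i/\hat U_i^+).$$

If $\hat h_i=0$, this holds with the right side read as zero.

In other turns, $\Lambda_i$ changes only when a unit vector $g$ is appended to $V_i$. The change is at least $-\ln\frac{g^\top\Sigma_ig+\eta}{ab+\eta}$. On $\mathcal G$ this is at least $-o(1)$, because $g^\top S_ig=o(1)$. Initially $\Lambda_i=o(1)$.

The terms $\ln(\hat U_i/\hat U_i^+)$ telescope between refreshes. Their partial sums, and the $\Lambda_i$, are therefore bounded independently of $d$. So the complement of $\mathcal G$ contributes $o(1)$, and

$$\mathbb E\sum_i\Lambda_i\ge\mathbb E\Big[1_{\mathcal G}\sum_t\ln\frac{\hat U_{i_t}}{\hat U_{i_t}^+}\Big]-o(1). \tag{8}$$

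It remains to replace $\hat U_i$ by $v_i$. In a turn of device $i$,

$$v_i-v_i^+=\|\Delta_th_i\|^2,\qquad \hat U_i-\hat U_i^+=\|\Delta_t\hat h_i\|^2+\xi_t .$$

Here $\xi_t=\hat h_i^\top(2S_i-(a-b)I)\Delta_t\hat h_i$ is a martingale difference of size $O(\zeta_t)$.

On $\mathcal G$, for large $d$, we have $\hat U_i=v_i+O(\rho)$ before and after the turn, and all four values exceed $\eta/2$. The function $(\ln x-\ln x')/(x-x')$ is bounded and Lipschitz on $[\eta/2,\infty)^2$, and it equals $1/x$ on the diagonal. Therefore

$$\ln\frac{\hat U_i}{\hat U_i^+}=\ln\frac{v_i}{v_i^+}+\frac{\xi_t}{\max\{\hat U_i,\eta/2\}}+O\big(\rho\|\Delta_t\|_F^2+|\xi_t|\,\|\Delta_t\|_F\big),$$

with a constant independent of $\rho$.

The middle terms sum to a martingale whose second moment is $o(1)$. By (6) and Lemma B.1, the last terms have expected sum $O(\rho)+o(1)$. Substituting into (8) completes the step.

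**Step 3.** *On $\mathcal G$, $C\ge\Gamma\ln(v^{\rm start}/v^{\rm end})$.*

Let $\theta=k/(k+r')$, so that $\theta r'=k(1-\theta)$. Define

$$\Phi=\theta\sum_j\ln\frac{nv_j}{v}+\frac n{1-r'}\ln v .$$

A turn of device $i$ moves $(v_1,\dots,v_n)$ along a segment. On it, $v_i$ falls at unit speed and every other $v_j$ rises at speed $r'/k$. Put $x=v_i/v$. Since $\sum_{j\ne i}v/v_j\ge k^2/(1-x)$, differentiating along the segment gives

$$v\Big(\dot\Phi+\frac1{v_i}\Big)\ge\frac{1-\theta}{x}+\frac{\theta r'k}{1-x}+n\theta(1-r')-n=(1-\theta)\Big(\frac1x+\frac{k^2}{1-x}-n^2\Big)\ge0 .$$

The last inequality is Cauchy–Schwarz.

Integrating over all turns gives $C\ge\Phi^{\rm start}-\Phi^{\rm end}$. The first term of $\Phi$ starts at zero and is never positive, by the AM–GM inequality. Also $v$ is nonincreasing, and $\frac n{1-r'}\ge\Gamma$. This proves the step.

**Conclusion.** The three steps and (6) give

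$$2q\ln2\ge\Gamma\,\mathbb E\big[1_{\mathcal G}\ln(v^{\rm start}/v^{\rm end})\big]-O(\rho)-o(1).$$

We have $v^{\rm start}\ge nab$ and $v^{\rm end}=u^{\rm end}+O(\eta)$. Apply Jensen's inequality conditionally on $\mathcal G$, and then Lemma B.3. Let $d\to\infty$, then $\rho\to0$, then $\eta\to0$. The lower limit of the error is at least $c\,nab\,2^{-2q/\Gamma}$. $\square$

### B.6 Proof of part (b)

There are now only $T$ turns. So $m_i,h_i,w_i$ are bounded without the early halt, and we drop it. Nothing changes on $\mathcal G$.

Fix $\eta>0$, and let $N_i=\mathsf N(X_ih_i+\sqrt\eta Z)$, computed under the current posterior. By (F2), $N_i\le U_i+\eta$.

We first record a fact about the prior. Let $g$ be a fixed vector of bounded norm. The component of $X_ig$ along $g$ is $o(1)$ in mean square, by (F1). The remaining component has a uniformly random direction orthogonal to $g$. By (4), its squared norm is $ab\|g\|^2+o(1)$. Hence

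$$W_2\big(X_ig,\ \sqrt{ab}\,\|g\|Z'\big)=o(1). \tag{9}$$

By (F3), it follows that initially $N_i=ab+\eta+o(1)$.

**A turn of device $i$.** The vector $h_i$ stays fixed. The expected loss of differential entropy is at most the entropy of the turn. By Section B.2, the latter is at most $(R+o(1))d\ln2$, for all pasts outside an event of probability $o(1)$. Jensen's inequality gives

$$\mathbb EN_i^+\ge(1-p)\,\mathbb EN_i-o(1). \tag{10}$$

**A turn of another device.** The posterior of $X_i$ stays fixed, and $h_i$ becomes $h_i+g$ with $g=y_t$. We claim that

$$\mathbb EN_i^+\ge\mathbb EN_i+ab\,\mathbb E\|g\|^2-o(1). \tag{11}$$

Condition on the past. By (6) and Markov's inequality, we may assume $\pi_i\ge e^{-d^{9/8}}$. Flatness of the sender's posterior gives $\|\mathbb Egg^\top\|=O(\delta)$.

For each of the countably many values of $g$, consider the posterior laws of

$$X_ih_i+X_ig\qquad\text{and}\qquad X_ih_i+\sqrt{ab}\,\|g\|Z' .$$

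Let $\varphi_g$ be a $1$-Lipschitz function that attains their $W_1$ distance, with $\varphi_g(0)=0$. Define $F_x(X)=\mathbb E_g\varphi_g(x+Xg)$. This function is $1$-Lipschitz in $x$, and $O(\sqrt\delta)$-Lipschitz in $X$ in Frobenius norm. By (9), its prior mean is

$$\mathbb E_{g,Z'}\,\varphi_g\big(x+\sqrt{ab}\,\|g\|Z'\big)+o(1),$$

uniformly in $x$.

Fix $\theta>0$. By (F1), $F_x(X_i)$ deviates from its prior mean by more than $\theta$ with prior probability $e^{-\Omega(d^{5/4})}$. Take a union bound over a $\theta$-net of the ball of radius $\|h_i\|$, which has $e^{O(d)}$ points, and divide by $\pi_i$. With posterior probability $1-o(1)$, the deviation is at most $3\theta$ at every point of the ball.

In particular, this holds at $x=X_ih_i$. So the $W_1$ distance above, averaged over $g$, is $o(1)$. Fourth moments are bounded, so the same is true of $W_2$. By (F3), we may replace $X_ig$ by $\sqrt{ab}\,\|g\|Z'$ in $N_i^+$ at an expected cost of $o(1)$. Now (F2) gives (11).

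**Solving the recursion.** Put $D_i=\mathbb E[ab(1+w_{-i})-N_i]$. The following statements hold up to additive errors $O(\eta)+o(1)$.

- Initially $D_i=0$.
- We have $\mathbb Ew_i\le D_i$, by $N_i\le U_i+\eta$ and Lemma B.2.
- By (11), $D_i$ does not increase in turns of other devices.
- By (10) and the second item, a turn of device $i$ gives
$$D_i^+\le(1-p)D_i+p\,ab\Big(1+\sum_{j\ne i}D_j\Big).$$

Let $D_i^\circ$ start at zero, follow the last recursion with equality in turns of device $i$, and stay constant otherwise. All coefficients are nonnegative, so induction gives $\mathbb Ew_i\le D_i^\circ+O(\eta)+o(1)$. By (7),

$$\mathbb Eu\ge u^\circ-O(\eta)-o(1),\qquad u^\circ=nab-(1-r)\sum_iD_i^\circ .$$

The number $u^\circ$ depends only on the devices drawn so far. Summed over the $n$ possible next senders, the increments of $\sum_iD_i^\circ$ equal $p\,u^\circ$. So a uniformly random sender multiplies $u^\circ$ on average by

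$$1-\frac{p(1-r)}n=1-\frac p\Gamma .$$

Average over the $n^T$ sequences of devices and apply Lemma B.3. Let $d\to\infty$ and then $\eta\to0$. The lower limit of the error is at least $c\,nab\,(1-p/\Gamma)^T$.

This proves Theorem 5.1, which together with Corollary 4.3 gives Theorem 3.2. $\square$
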